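# Compressive Separation of Convex Sources: Ten Patterns for Any Planar Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spectra of the materials in a hyperspectral scene are known, one spatial pattern applied to all channels yields one linear measurement of each material. Existing guarantees for this scheme treat the sources as unrelated sparse images, and the number of patterns they require grows with the resolution and the complexity of the scene. They make no use of the fact that disjoint sources tile the scene.

We ask how many patterns are needed when each material occupies one convex field. No finite set of patterns determines an arbitrary convex field on its own. We prove that ten patterns, the monomials of degree at most three, determine all the fields together, whatever their number, shapes and adjacencies. Equivalently, a planar convex partition is determined by the moments of order at most three of its cells. Order two is not sufficient, and in three dimensions no finite set of patterns is. We also prove Lipschitz stability at nondegenerate maps.

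## I. Introduction

A hyperspectral image records a scene in many spectral bands. Under the linear mixture model it is a sum of source images, each multiplied by the spectrum of one material. Golbabaee, Arberet and Vandergheynst [1] showed how known spectra can be exploited in compressive acquisition. The same spatial patterns are applied to every band, and a decorrelation step then removes the spectra. For sources with $k'$ nonzero wavelet coefficients each, on $n_1$ pixels, of the order of $k'\log(n_1/k')$ random patterns suffice.

That bound is obtained one source at a time. The algorithms of [1], which are tested on a map of farmland, can also impose that the sources are disjoint and sum to one. The benefit of these constraints is not quantified there. We ask whether they can make the number of patterns independent of the scene altogether.

We study the simplest model of such a map, in which each material occupies one convex field. A field may have arbitrarily many sides, so its own measurements cannot determine it. However, its interior sides are shared with other fields, whose measurements also depend on them. We show that this is enough:

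- Ten fixed polynomial patterns determine every convex map, and their degree cannot be lowered.
- At nondegenerate maps, the misclassified area is at most proportional to the noise.
- The phenomenon is planar. It fails in three dimensions for every finite choice of patterns.

The main tool is a theorem on pairs of convex packings. If two packings have the same union, then some cell of the first enters its counterpart in the second at most three times.

Section II fixes the model and reviews earlier work, and Section III describes the acquisition scheme. Section IV states the guarantees and the lower bounds. Section V applies them to pixel arrays and gives a sequential decoder. The longer proofs are in the Appendix.

## II. Background and Notations

### A. Convex Maps

A *field* is a compact convex polygon with nonempty interior. A *convex map* is a labelled family $\mathcal P=(P_1,\dots,P_\rho)$, $\rho\ge1$, of fields with pairwise disjoint interiors. It is a map *of* $\Omega=\bigcup_iP_i$. Unless stated otherwise, $\Omega$ need not be convex or connected, and the fields need not meet side to side.

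The sources are the indicator functions of the fields. We compare two maps of $\Omega$ through the areas of the symmetric differences:
$$\operatorname{dist}(\mathcal P,\mathcal Q)=\sum_i|P_i\triangle Q_i| .$$
This is twice the misclassified area.

### B. Uniform Sampling and Decorrelation

Let $\mathbf H\in\mathbb R^{n_2\times\rho}$ be the known mixing matrix, with linearly independent columns. Let $f_1,\dots,f_{\widehat m}$ be integrable *patterns* on $\Omega$. Applying each pattern to each of the $n_2$ channels gives
$$Y=M(\mathcal P)\,\mathbf H^T+Z,\qquad [M(\mathcal P)]_{l,i}=\int_{P_i}f_l, \tag{1}$$
where $Z$ is noise. The decorrelation step of [1] forms
$$Y(\mathbf H^\dagger)^T=M(\mathcal P)+Z(\mathbf H^\dagger)^T .$$
Noiseless separation is therefore possible exactly when $\mathcal P\mapsto M(\mathcal P)$ is injective.

### C. Shapes and Tessellations from Moments

For a single shape, the known results use a number of moments that grows with its complexity. A convex $k$-gon is determined by its complex moments up to order $2k-3$ [2], and there are analogous results for polytopes [3]. A convex body cut out by a polynomial of degree $d$ is determined by its moments up to order $d$ [4].

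For partitions, the closest result is due to Bourne, Pearce and Roper [5]: a Laguerre tessellation (power diagram) is determined by the volumes and centroids of its cells. They extend this to anisotropic diagrams. A discrete counterpart is in [6], and the associated convex geometry is developed in [7]. These arguments need each cell to be the region where one of $\rho$ functions in the span of the patterns is the largest. Planar Laguerre tessellations depend on at most $3\rho$ parameters, whereas convex maps can have about $4\rho$. In another direction, Kenyon [8] shows that areas determine a convex tiling once its combinatorial type, edge directions and tile orientations are given.

We assume none of this structure. To our knowledge, no bound on the order of the moments was known that is valid for all convex partitions.

## III. The Polynomial Acquisition Scheme

We take as patterns the monomials $x^ay^b$ with $a+b\le d$, and write $M_d(\mathcal P)$ for the resulting matrix in (1). Its $i$th column lists the moments of $P_i$ up to order $d$. The main case is $d=3$, with the ten patterns
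$$1,\ x,\ y,\ x^2,\ xy,\ y^2,\ x^3,\ x^2y,\ xy^2,\ y^3 .$$
Any other basis of the cubic polynomials is equivalent, so the patterns can be chosen nonnegative. They do not depend on $\rho$, on $\mathbf H$ or on the scene. After decorrelation the data consist of $10\rho$ numbers.

## IV. Main Theoretical Analysis

We first show that two distinct fields with equal moments must cross many times. We then show that this cannot happen for all the fields of two maps at once. The plan is modelled on the sign count in Cauchy's rigidity theorem [9], but here the two maps need not be combinatorially equivalent.

### A. Moments and Alternations

**Definition 1.** For fields $P,Q$, the *alternation number* $\operatorname{alt}(P,Q)$ is the largest $s\ge 0$ such that $\partial P$ carries points $z_1,x_1,\dots,z_s,x_s$, in this cyclic order, with every $z_k\in\operatorname{int}Q$ and every $x_k\notin Q$.

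By convexity of $Q$, no two of the points $z_k$ lie on the same side of $P$.

**Lemma 1.** *If two distinct fields $P,Q$ have the same moments up to order $d\ge1$, then $\operatorname{alt}(P,Q)\ge d+1$.*

This is a version of the classical Sturm–Hurwitz argument (see [10]), and we claim no novelty for it. A proof is included in Appendix A.

### B. Alternations Between Two Maps

**Theorem 1.** *Let $\mathcal P$ and $\mathcal Q$ be convex maps with the same labels and the same union. Then $\operatorname{alt}(P_i,Q_i)\le3$ for some $i$.*

The proof is given in Appendix B. The fact that a planar graph has a vertex of degree at most five gives only the bound $5$. To reach $3$ we use the convexity of both maps together.

**Remark 1.** The statement fails for periodic tilings. Take the Pythagorean tiling by squares of two different sizes, and reflect it in a symmetry axis of the lattice of centres of the large squares. Each square is replaced by a rotated square with the same centre and size. Every alternation number is then $4$, and all moments up to order three agree.

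### C. Guarantees for Source Recovery

**Theorem 2.** *Let $\mathcal P$ and $\mathcal Q$ be convex maps of the same set. If $M_3(\mathcal P)=M_3(\mathcal Q)$, then $\mathcal P=\mathcal Q$.*

*Proof.* Otherwise, delete the labels with $P_i=Q_i$. The remaining families still have a common union, namely the closure of what is left of $\Omega$. By Lemma 1 all their alternation numbers are at least $4$, contradicting Theorem 1. ∎

The order three is optimal. Areas, centroids and inertia tensors do not determine a convex map.

**Theorem 3.** *There are two distinct convex maps $\mathcal P,\mathcal Q$ of a square, with nine fields each, such that $M_2(\mathcal P)=M_2(\mathcal Q)$.*

The example is constructed in Appendix C. We now turn to noise.

**Definition 2.** A convex map of a convex polygon $\Omega$ is *simple* if every vertex $v$ of a field is of one of the following kinds:

- $v\in\operatorname{int}\Omega$ lies in exactly three fields and is a vertex of each;
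- $v$ is interior to a side of $\Omega$ and lies in exactly two fields;
- $v$ is a vertex of $\Omega$ and lies in exactly one field.

**Theorem 4.** *Let $\mathcal P$ be a convex map of a convex polygon $\Omega$, and let $\mathcal Q$ range over all convex maps of $\Omega$ with the same labels. Then $\operatorname{dist}(\mathcal P,\mathcal Q)\to0$ as $M_3(\mathcal Q)\to M_3(\mathcal P)$. If $\mathcal P$ is simple, there is a constant $c(\mathcal P)$ such that, for every $\mathcal Q$,*
$$\operatorname{dist}(\mathcal P,\mathcal Q)\le c(\mathcal P)\,\|M_3(\mathcal P)-M_3(\mathcal Q)\|_F. \tag{2}$$

The proof is given in Appendix D. It does not provide an explicit constant. For simple $\mathcal P$ and $\|Z\|_F\le\varepsilon$, every convex map that fits $Y$ within $\varepsilon$ is thus at distance at most $2c(\mathcal P)\varepsilon/\sigma_{\min}(\mathbf H)$ from $\mathcal P$.

### D. Lower Bounds for Arbitrary Patterns

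**Theorem 5.** *Consider $\widehat m$ arbitrary integrable patterns.*

*(a) If they distinguish all convex $k$-gons in a square, then $\widehat m\ge2k$.*

*(b) If they distinguish all convex maps of a square, then $\widehat m\ge4$.*

*(c) For patterns on a cube in $\mathbb R^3$, and any finite $\widehat m$, there are two distinct labelled partitions of the cube into convex polytopes with the same measurements.*

The proof is given in Appendix E.

### E. Conclusions on the Bounds

| Scenes | Number of patterns | Reference |
|---|---|---|
| $k'$-sparse sources | $O(k'\log(n_1/k'))$ | [1] |
| Convex $k$-gons, each decoded alone | $\Theta(k)$ | [2], Theorem 5(a) |
| Planar Laguerre tessellations | at most $3$ | [5] |
| All planar convex maps | between $4$ and $10$ | Theorems 2 and 5(b) |
| All convex partitions of a cube | no finite number | Theorem 5(c) |

Comparing the second and fourth rows shows the effect of the tiling constraint. It replaces an unbounded number of patterns by an absolute constant.

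## V. Applications in Compressive Hyperspectral Imagery

### A. Pixel Arrays

Divide $\Omega=[0,1]^2$ into $n_1$ equal square pixels. As in [1], let $[\mathbf S]_{p,i}$ be the fraction of pixel $p$ occupied by material $i$. Define the $10\times n_1$ core sampling matrix by $[\widetilde A]_{l,p}=\int_pf_l$, where the $f_l$ are the ten monomials.

**Corollary 1.** *Let $\mathbf S$ come from a simple map $\mathcal P$, and let $Y=\widetilde A\mathbf S\mathbf H^T+Z$ with $\|Z\|_F\le\varepsilon$. If $\widehat{\mathbf S}$ comes from any convex map of $\Omega$ and $\|Y-\widetilde A\widehat{\mathbf S}\mathbf H^T\|_F\le\varepsilon$, then*
$$\frac1{n_1}\sum_{p,i}\big|[\widehat{\mathbf S}-\mathbf S]_{p,i}\big|\le c'(\mathcal P)\left(\frac1{n_1}+\frac{\varepsilon}{\sigma_{\min}(\mathbf H)}\right).$$

*Proof.* The entry $[\widetilde A\mathbf S]_{l,i}$ is the integral over $P_i$ of the pixelwise average of $f_l$. It differs from $\int_{P_i}f_l$ only through the $O(n_1^{1/2})$ pixels meeting $\partial P_i$, each of which contributes $O(n_1^{-3/2})$. The constants are absolute, so the same holds for $\widehat{\mathbf S}$. The two moment matrices therefore differ by at most $2\varepsilon/\sigma_{\min}(\mathbf H)+O(\sqrt\rho/n_1)$. The left side of the claim is at most the distance between the maps, so (2) applies. ∎

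Without noise, the total error is thus bounded by the area of a fixed number of pixels, at every resolution.

### B. Decoding One Field at a Time

With the $21$ monomials of degree at most five, decoding splits into problems with at most ten real unknowns each. Let $\Omega'$ be the union of the fields not yet decoded, which is known from $\Omega$ and the decoded fields. Call a field $Q$ a *candidate* if its interior is a connected component of the intersection of $\operatorname{int}\Omega'$ with at most five open half-planes.

**Proposition 1.** *At least one undecoded field is a candidate. If a candidate $Q$ has the same moments up to order five as an undecoded field $P_i$, then $Q=P_i$.*

*Proof.* Join two undecoded fields when they share a segment. This graph is planar, so some field $P$ has at most five neighbours. The set $\partial P\cap\operatorname{int}\Omega'$ lies on the lines of the shared segments, so $P$ is a candidate.

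For a candidate $Q$, the set $\partial Q\cap\operatorname{int}\Omega'$ lies on five lines. Hence at most five sides of $Q$ meet $\operatorname{int}P_i$, and $\operatorname{alt}(Q,P_i)\le5$. Lemma 1 gives $Q=P_i$. ∎

A decoder can therefore find a matching candidate, remove it and repeat, without backtracking.

## VI. Conclusion

For disjoint convex sources that tile a planar scene, ten fixed patterns followed by decorrelation determine the whole scene. The degree three is optimal, recovery is Lipschitz stable at simple maps, and no analogue holds in three dimensions.

Several questions remain open. For arbitrary patterns, we know only that the minimal number lies between four and ten. We have not given a convex decoder or an explicit stability constant. Finally, our model allows one field per material, and it would be useful to know whether a bounded number of fields per material still permits a bounded number of patterns.

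## Appendix

### A. Proof of Lemma 1

The common centroid $o$ is interior to both fields. Let $r_P,r_Q$ be their radial functions about $o$, and let $g=r_Q-r_P$. The areas are equal and $P\ne Q$, so $g$ takes both signs. Its zero set is a finite union of points and arcs. We can therefore cut the circle of directions, at zeros of $g$, into $2s$ arcs on which alternately $g\ge0$ and $g\le0$, with $g\not\equiv0$ on each. Then $\operatorname{alt}(P,Q)\ge s$.

Let $J$ be one of the $s$ arcs with $g\ge0$. It runs counterclockwise from the direction of a point $p\in\partial P\cap\partial Q$ to that of another such point $q$. Put
$$\ell_J(x)=\det(q-p,\,x-p).$$
By convexity, on both $\partial P$ and $\partial Q$ we have $\ell_J\le0$ in the directions of $J$, and $\ell_J\ge0$ in all other directions. Each point of $P\triangle Q$ lies on a radial segment between the two boundaries, so the same signs hold there.

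Hence $f=\prod_J\ell_J$ is nonpositive on $Q\setminus P$ and nonnegative on $P\setminus Q$, and
$$\int_Pf-\int_Qf=\int_{P\triangle Q}|f|>0 .$$
Since $f$ has degree $s$, this forces $s>d$. ∎

### B. Proof of Theorem 1

Suppose that $\operatorname{alt}(P_i,Q_i)\ge4$ for all $i$, and let $\Omega$ be the common union. We build a plane graph and mark one angle in each bounded triangular face, leaving at least four unmarked angles at every vertex. This will contradict Euler's formula.

Call the vertices of the polygons $P_j$ *nodes*. For each $i$ choose $o_i\in\operatorname{int}P_i\cap\operatorname{int}Q_i$, lying on no line through two nodes.

**Step 1: A plane graph.** Choose four points of $\partial P_i\cap\operatorname{int}Q_i$, none of them a node, such that each of the four open arcs between them contains a point outside $Q_i$. Call these points the *gates* of $P_i$ and the arcs its *sectors*. The gates lie on four different sides of $P_i$.

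A gate of $P_i$ lies in $\operatorname{int}\Omega$ and is not a node. It is therefore in the relative interior of a segment $e_{ij}=P_i\cap P_j$, whose endpoints are nodes. Call $e_{ij}$ a *contact* if it arises in this way from a gate of $P_i$ or of $P_j$. The relative interior of a contact meets no third field of $\mathcal P$.

For each contact $e_{ij}$, join $o_i$ to $o_j$ by two segments through the midpoint of $e_{ij}$. This gives a simple plane graph with minimum degree at least four. Let $\Gamma$ be an innermost connected component, so that no point $o_j$ lies in a bounded face of $\Gamma$.

Remove from $\partial P_i$ the relative interiors of its contacts. What remains is a collection of disjoint closed arcs, possibly single points, which we call *corners*. For $i\in\Gamma$, the corners of $P_i$ correspond to the angles of $\Gamma$ at $o_i$, and each corner lies in the face containing its angle. A face of length $\ell$ thus contains $\ell$ of these corners.

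Each corner lies in one sector. Each sector contains a vertex of $P_i$ outside $Q_i$, since otherwise convexity would put the whole sector in $Q_i$. Hence:

$(*)$ *Every sector of $P_i$ contains a corner that is not contained in $Q_i$.*

**Step 2: Probes.** Let $x\in\partial P_i$ be a node lying in $Q_d$, where $d\ne i$. Every point of $[x,o_d]$ other than $x$ lies in $\operatorname{int}Q_d$, and $o_d\notin P_i$. If $[x,o_d]\cap P_i=[x,y]$ with $y\ne x$, we call $[x,y]$ a *probe* of $P_i$, with start $x$ and end $y$. Probes have three properties.

**(P1)** *The end $y$ lies in $\operatorname{int}\Omega$, is not a node, and is not on a side of $P_i$ containing $x$.*

This follows from $y\in\operatorname{int}Q_d$ and the choice of $o_d$.

**(P2)** *One of the two open arcs of $\partial P_i$ between $x$ and $y$ is disjoint from $Q_i$. We call it the cap. The other arc contains all four gates.*

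Indeed, the line of the probe meets $P_i$ exactly in $[x,y]\subset Q_d$. The convex set $\operatorname{int}P_i\cap\operatorname{int}Q_i$ therefore lies on one side of this line. Its closure is $P_i\cap Q_i$.

**(P3)** *The endpoints of two probes of $P_i$ cannot be four distinct points that alternate along $\partial P_i$.*

Otherwise the probes, directed to $o_d$ and $o_{d'}$, would cross at a point of $\operatorname{int}Q_d\cap\operatorname{int}Q_{d'}$. Then $d=d'$, and their distinct lines would meet a second time at $o_d$.

**Step 3: The shape of a triangular face.** Let $F$ be a bounded face of $\Gamma$ of length three, with labels $a,b,c$ and corners $\sigma_a,\sigma_b,\sigma_c$. No other field $P_j$ meets the open set $F$, because $\operatorname{int}P_j$ is connected, misses $\partial F$, and contains $o_j\notin F$.

The contact $e_{ab}$ crosses $\partial F$ exactly once, so exactly one of its endpoints lies in $F$. Call it $v_{ab}$, and define $v_{bc}$ and $v_{ca}$ likewise. The corner $\sigma_a$ runs from $v_{ab}$ to $v_{ca}$, and similarly for the other two.

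If $\sigma_a$ is a single point, that point lies in all three fields. It is then an endpoint of $e_{bc}$, so all three corners equal this one node.

Otherwise the three corners are arcs meeting only at their endpoints, and they bound an open polygon $T\subset F$. The interiors of $P_a,P_b,P_c$ miss $\partial T$ and are not contained in $F$, so $T\cap\Omega=\emptyset$. We call $T$ a *hole*.

In both cases the corners in $F$ consist of nodes and points of $\partial\Omega$. By (P1):

**(P4)** *No probe ends in a corner of a bounded triangular face.*

We need one inequality for holes. Let $\alpha_{ab},\alpha_{bc},\alpha_{ca}>0$ be the angles of $T$ at the three endpoints. Let $\tau_a,\tau_b,\tau_c\ge0$ be the total turning of the three arcs. All other angles of $T$ are reflex, so the angle sum formula gives
$$\alpha_{ab}+\alpha_{bc}+\alpha_{ca}+\tau_a+\tau_b+\tau_c=\pi. \tag{3}$$

Choose coordinates with origin $v_{ab}$, such that $\sigma_a$ starts along the positive horizontal axis with $T$ above it. Follow $\partial P_b$ from $v_{ab}$, along $\sigma_b$ and then along $e_{bc}$, to the far endpoint $v'_{bc}$ of that contact. The initial direction is $\alpha_{ab}$, and the path turns left by $\tau_b$ along $\sigma_b$. At $v_{bc}$ it turns left by at most $\alpha_{bc}$, because the angles of $P_b$, $P_c$ and $T$ there sum to $2\pi$ and that of $P_c$ is at most $\pi$.

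By (3), all directions along the path lie in $(0,\pi)$. Let $\phi$ be minus the vertical coordinate. We obtain
$$0=\phi(v_{ab})>\phi(v_{bc})>\phi(v'_{bc}). \tag{4}$$

**Step 4: Marking a corner.** We define three types for a corner $\sigma$ of $P_i$ in a bounded triangular face.

- It is *covered* if $\sigma\subset Q_i$.
- It is *cut* if some probe of $P_i$ starts at an endpoint of $\sigma$ and ends on neither of the two contacts adjacent to $\sigma$. By (P4), the cap then contains one of these contacts, except possibly the start of the probe. We say that $\sigma$ *points along* that contact.
- It is *tilted* if it has endpoints $p\in Q_i$ and $v$, and an adjacent contact $[v,v']$, and there is an affine function $\phi$ with $\phi\ge0$ on $Q_i$ and $0=\phi(p)>\phi(v)>\phi(v')$. We say that $\sigma$ points along $[v,v']$.

If $\sigma$ points along a contact, then that contact contains no gate of $P_i$, and its far endpoint is outside $Q_i$.

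We claim that every bounded triangular face has a corner of one of these types.

Suppose first that the three corners are one point $v$, and choose $d$ with $v\in Q_d$. If $d\in\{a,b,c\}$, then $\sigma_d$ is covered. Otherwise $[v,o_d]\subset\Omega$ gives a probe of one of $P_a,P_b,P_c$, and the corresponding corner is cut by (P1).

Now suppose that there is a hole and that no corner is cut or tilted. The finitely many closed convex sets $Q_j$ cover $\sigma_a$, so some $Q_d$ contains an initial segment of $\sigma_a$ at $v_{ab}$. The hole lies immediately above this segment. By convexity, $Q_d\subset\{\phi\ge0\}$, with $\phi$ as in (4).

If $d=b$, then $\sigma_b$ is tilted by (4), which we have excluded. If $d\notin\{a,b\}$, then $[v_{ab},o_d]$ gives a probe of $P_a$ or of $P_b$, because only these two fields contain $v_{ab}$. A probe of $P_b$ could end neither on $e_{ab}$, by (P1), nor on $e_{bc}$, by (4), so it would make $\sigma_b$ cut. It is therefore a probe of $P_a$, and it ends on $e_{ca}$ because $\sigma_a$ is not cut. We have shown:

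> Either $v_{ab}\in Q_a$, or a probe of $P_a$ runs from $v_{ab}$ to $e_{ca}$.

The same holds with $b$ and $c$ exchanged.

Suppose a probe runs from $v_{ab}$ to $e_{ca}$. The arc through $v_{ca}$ that it cuts off contains at most one gate, so this arc is the cap, and $v_{ca}\notin Q_a$. Then a probe also runs from $v_{ca}$ to $e_{ab}$, contradicting (P3). The exchanged case is identical. Hence both endpoints of $\sigma_a$ lie in $Q_a$.

Finally, suppose some $x\in\sigma_a$ is outside $Q_a$, and choose $d$ with $x\in Q_d$. Near $x$ the set $\Omega$ coincides with $P_a$. Therefore $[x,o_d]\cap P_a=[x,y]$, with $y\in\partial P_a\cap\operatorname{int}\Omega$ and hence $y\notin\sigma_a$. The chord $[x,y]$ then meets the chord $[v_{ab},v_{ca}]\subset Q_a$. The meeting point is not $x$, so it lies in $\operatorname{int}Q_d$, which is impossible. Thus $\sigma_a$ is covered, and the claim is proved.

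In each bounded triangular face we *mark* one such corner. We fix its type and, if it is cut or tilted, the contact along which it points.

**Step 5: Every sector contains an unmarked corner.** Suppose that all corners in some sector of $P_i$, $i\in\Gamma$, are marked. By $(*)$, one of them is cut or tilted. It points to a neighbouring corner, which lies in the same sector and is not contained in $Q_i$, so it is again cut or tilted.

The corners in a sector form a finite linear sequence. Following the pointers, we reach two corners $\sigma,\sigma'$ that point at each other along a contact $[v,v']$, with $v\in\sigma$ and $v'\in\sigma'$.

*Case 1: one of them, say $\sigma$, is cut.* Let $[x,y]$ be its probe. The cap contains $v'$, so by (P4) it contains all of $\sigma'$. Thus $\sigma'$ misses $Q_i$ and is not tilted. It is therefore cut, by a probe $[x',y']$ whose cap contains $\sigma$. Both caps lie in the sector, so the four endpoints occur in the order $y',x,x',y$. This contradicts (P3).

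*Case 2: both are tilted.* Let $p,p'\in Q_i$ be their other endpoints, so that $p,v,v',p'$ occur in this order on $\partial P_i$. Let $h$ denote the distance to the line through $v$ and $v'$. By symmetry, assume $h(p')\le h(p)$.

Choose $w\in[v,p]$ with $h(w)=h(p')$, taking $w=v$ if $h(p')=0$. By convexity of $P_i$,
$$p'=w+\lambda(v'-v)\quad\text{with }\lambda\ge0 .$$
For the function $\phi$ belonging to $\sigma$,
$$\phi(p')=\phi(w)+\lambda\big(\phi(v')-\phi(v)\big).$$
Both terms are nonpositive, and they both vanish only if $p'=w=p$. Distinct corners are disjoint, so $\phi(p')<0$. This contradicts $p'\in Q_i$.

**Step 6: Counting.** Let $\Gamma$ have $n$ vertices. By Step 5 there are at least $4n$ unmarked corners.

A face of length $\ell\ge4$ has $\ell\le2(\ell-2)$ corners. A bounded triangular face has $2=2(\ell-2)$ unmarked corners. The unbounded face exceeds this bound by at most one. Euler's formula gives $\sum_F(\ell_F-2)=2n-4$, and so
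$$4n\le2(2n-4)+1=4n-7 ,$$
a contradiction. ∎

### C. Proof of Theorem 3

Let $R(x,y)=(-y,x)$ and $\Sigma(x,y)=(x,-y)$. For $L\ge50$ and $0<t<1$, put
$$b=(21,2),\qquad b'=(24,-3),\qquad c=(30,1),\qquad q=(L,-t).$$
Define three polygons by listing their vertices counterclockwise:
$$D=(b',c,b),\qquad C=\big(b,c,q,(L,L),Rq,Rc,Rb'\big),\qquad O=(b',b,Rb',Rb,\dots,R^3b',R^3b).$$

The edge vectors of $C$ are
$$(9,-1),\ (L-30,-1-t),\ (0,L+t),\ (t-L,0),\ (-1-t,30-L),\ (4,-6),\ (18,-22).$$
Those of $O$ are $(-3,5)$, $(-18,22)$ and their rotations by $R$. In both lists the direction turns strictly left and makes one full turn, so the polygons are convex.

The oriented boundaries of $O$, $R^kD$ and $R^kC$, for $0\le k\le3$, add up to that of $[-L,L]^2$. These nine polygons therefore form a convex map $\mathcal P$ of the square.

Let $\mathcal Q$ be the mirror image of $\mathcal P$ under $\Sigma$, labelled by the correspondence
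$$O\leftrightarrow\Sigma O,\qquad R^kD\leftrightarrow R^k\Sigma D,\qquad R^kC\leftrightarrow R^k(R\Sigma)C .$$
Since $\Sigma D\ne D$, the two maps differ.

The reflection $\Sigma$ preserves the moments of a set up to order two exactly when $\int y=\int xy=0$ over that set. This holds for $O$ by its invariance under $R$. It holds for $D$ because its vertices satisfy $\sum y_k=\sum x_ky_k=0$.

The map $R\Sigma$ exchanges $x$ and $y$. It therefore remains to arrange that $\int_C(x-y)=\int_C(x^2-y^2)=0$. Summing over the oriented edges $(p,p')$ of a polygon, we have
$$\int x=\frac16\sum\det(p,p')(p_1+p_1'),\qquad \int x^2=\frac1{12}\sum\det(p,p')(p_1^2+p_1p_1'+p_1'^2),$$
and likewise for $y$. These formulas give
$$3\int_C(x-y)=2526-L(L+30)+t(L-30)(2L+30), \tag{5}$$
$$6\int_C(x^2-y^2)=115110-L(L^2+30L+899)+(L-30)\big[t(3L^2+60L+899)+t^2-t^3\big]. \tag{6}$$

For $L\in[50,51]$, define $t(L)$ by setting (5) to zero. It is continuous and lies in $(1/2,2/3)$. At $L=50$ we have $t=737/1300$, and (6) lies between $-591$ and $-590$. At $L=51$ we have $t=535/924$, and (6) lies between $1598$ and $1599$. Both integrals therefore vanish for some $L\in(50,51)$. ∎

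### D. Proof of Theorem 4

**Continuity.** Suppose $M_3(\mathcal Q^n)\to M_3(\mathcal P)$. By Blaschke's selection theorem, every subsequence has a further subsequence along which each $Q_i^n$ converges in the Hausdorff metric to a compact convex set $Q_i$.

The limits have the moments of the $P_i$, cover $\Omega$, and have nonempty, disjoint interiors. Each $Q_i$ equals the intersection of $\Omega$ with half-planes separating it from the other limits, so it is a polygon. By Theorem 2, $Q_i=P_i$. Hence $\mathcal Q^n\to\mathcal P$, both in the Hausdorff metric and in $\operatorname{dist}$.

**Maps near a simple map.** Let $\mathcal P$ be simple. Two of its fields that meet then share a full side. Let $U$ be the linear space of displacements of the vertices, where interior vertices move freely, the vertices of $\Omega$ are fixed, and the others slide along $\partial\Omega$. For small $u\in U$, the displaced polygons form a convex map $\mathcal P(u)$ of $\Omega$.

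We claim that if $\mathcal Q^n\to\mathcal P$, then $\mathcal Q^n=\mathcal P(u^n)$ for large $n$, with $u^n\to0$.

For each pair of adjacent fields $P_i,P_j$, choose a line separating $Q_i^n$ from $Q_j^n$. These lines converge to the lines of the common sides. They cut out of $\Omega$ polygons $\widetilde Q_i^n\supset Q_i^n$ that converge to $P_i$. For large $n$ these polygons have disjoint interiors. Since the $Q_i^n$ cover $\Omega$, it follows that $\widetilde Q_i^n=Q_i^n$.

It remains to check that the three lines near an interior vertex are concurrent. Each line prefers one of two labels at a given point, and a nearby point off the lines is covered exactly when some label wins both of its comparisons. The six sectors of the limiting lines realize all six such outcomes. Three nonconcurrent lines would bound a small triangle with a seventh outcome, and this triangle would be uncovered. This proves the claim.

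**The derivative of $u\mapsto M_3(\mathcal P(u))$ at $0$ is injective.** Suppose it vanishes on some $u\ne0$. Let $w_i$ be the outward normal velocity of $\partial P_i$, which is affine on each side. Then
$$\int_{\partial P_i}fw_i\,ds=0\qquad\text{whenever }\deg f\le3. \tag{7}$$
Call a side of $P_i$ *active* if $w_i\not\equiv0$ on it, and suppose that $P_i$ has an active side $e$.

There are at least four active sides. Otherwise, multiply an affine extension of $w_i|_e$ by the affine functions that vanish on the other active sides and are positive inside $P_i$. The product has degree at most three and violates (7).

By (7) with $f=1$, the function $w_i$ takes both signs. Cut $\partial P_i$ into $2s$ arcs of alternating sign, and let $f$ be the product of the chord functions $\ell_J$ of the nonnegative arcs, as in Appendix A. Then $fw_i\le0$. If $s\le3$, then $f$ vanishes identically on at most three sides, so the integral in (7) is negative. Hence $s\ge4$, and $\operatorname{alt}(P_i,P_i(tu))\ge4$ for small $t>0$.

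A field with no active side has all its vertices fixed, and at least one field moves. Deleting the fixed fields from $\mathcal P$ and $\mathcal P(tu)$ gives a contradiction to Theorem 1.

**Conclusion.** For small $u$, injectivity of the derivative gives $\|M_3(\mathcal P(u))-M_3(\mathcal P)\|_F\ge c_1\|u\|$ with $c_1>0$. Also $\operatorname{dist}(\mathcal P,\mathcal P(u))\le c_2\|u\|$. By the first two parts, (2) holds whenever the moment difference is small enough. For larger differences it follows from $\operatorname{dist}\le2|\Omega|$. ∎

### E. Proof of Theorem 5

We use the Borsuk–Ulam theorem [11]: if $N>N'$, every continuous map from a sphere centred at the origin of $\mathbb R^N$ to $\mathbb R^{N'}$ takes equal values at some pair $\pm u$.

**(a)** Apply it to the $2k$-dimensional space of small displacements of the vertices of a convex $k$-gon inside the square.

**(b)** A fine hexagonal tiling in general position cuts the square into a simple map with $2\rho-O(\sqrt\rho)$ interior vertices. Applying the theorem to $u\mapsto M(\mathcal P(u))$ gives $\widehat m\rho\ge4\rho-O(\sqrt\rho)$. Now let $\rho\to\infty$.

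**(c)** Fix $n>2\widehat m$. We construct packings of $2n$ convex polytopes that depend on $n^2$ parameters and have a fixed union. For $1\le i,j\le n$, put
$$t_j=\frac{j^2}{3n^2},\qquad v_{ij}=(i+t_j,\ i^2+2it_j,\ j).$$
Let $A_i$ be the convex hull of $\{v_{ij}\}_j$, let $B_j$ be that of $\{v_{ij}\}_i$, and let $K$ be that of all the points.

The function $g_i(x,y,z)=y-2ix+i^2$ satisfies
$$g_i(v_{i'j})=(i'-i)^2+2(i'-i)t_j ,$$
which is zero for $i'=i$ and positive otherwise. Hence the $A_i$ are disjoint faces of $K$. The points defining $A_i$ lie on a parabola, so each $v_{ij}$ is a vertex of $K$. The $B_j$ lie in distinct horizontal planes. Choose convex polytopes $\widehat A_i$ and $\widehat B_j$ containing $A_i$ and $B_j$ in their interiors, with the $\widehat A_i$ pairwise disjoint and the $\widehat B_j$ pairwise disjoint.

At each $v=v_{ij}$, choose affine coordinates $(\xi,\eta,\zeta)$ vanishing at $v$, as follows. Take $\zeta>0$ on $K\setminus\{v\}$. Take $\xi=\Lambda g_i-2\zeta$ with $\Lambda$ large, so that
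$$\xi<-\zeta\ \text{ on }A_i\setminus\{v\},\qquad \xi>\zeta\ \text{ on }B_j\setminus\{v\}.$$
Scale a third coordinate so that $|\eta|<\zeta$ on $K\setminus\{v\}$. For $\kappa>0$ and $|s|<1$, define
$$C_{ij}^-(s)=\{|\eta|\le\zeta,\ \ \xi\le\kappa-\zeta,\ \ \xi\le s(\kappa-\zeta)\},$$
$$C_{ij}^+(s)=\{|\eta|\le\zeta,\ \ \xi\ge\zeta-\kappa,\ \ \xi\ge s(\kappa-\zeta)\}.$$
These two convex sets have disjoint interiors. They split the tetrahedron
$$T_{ij}=\{|\eta|\le\zeta,\ |\xi|\le\kappa-\zeta\}$$
along the plane $\xi=s(\kappa-\zeta)$. Outside $T_{ij}$, neither set depends on $s$.

As $\kappa\to0$, the tetrahedron $T_{ij}$ shrinks to $v_{ij}$. By the strict inequalities above, for small $\kappa$ it lies in $\widehat A_i\cap\widehat B_j$, in every $C^-_{ij'}(s)$ with $j'\ne j$, and in every $C^+_{i'j}(s)$ with $i'\ne i$. For $u\in(-1,1)^{n\times n}$, set
$$P_i(u)=\widehat A_i\cap\bigcap_jC_{ij}^-(u_{ij}),\qquad P'_j(u)=\widehat B_j\cap\bigcap_iC_{ij}^+(u_{ij}).$$
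These convex polytopes have nonempty, disjoint interiors. The parameter $u_{ij}$ changes only the way $T_{ij}$ is divided between $P_i$ and $P'_j$. The union is therefore independent of $u$, and different values of $u$ give different packings.

Scale the construction into the cube, and complete it by a fixed convex partition of the remainder. The $2n\widehat m<n^2$ measurements of the moving cells depend continuously on $u$. They therefore agree at some pair $\pm u$ with $\|u\|_F=1/2$. ∎
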